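# Which Prior Knowledge Supports Trusted Predictions? A Structure Theorem for Point-wise Valid Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence interval for the probability of a label is most useful when it is valid at the particular instance at hand. Such point-wise guarantees require prior knowledge, and we ask what form this knowledge must take. Suppose that the conditional labeling function lies in a known separable class and that the marginal distribution is arbitrary. We show that a learner that is monotone in the labels can output point-wise valid intervals, short on most of the domain, if and only if the class is *sortable*. This means that, at every accuracy, all level sets of all its functions are described by thresholds on finitely many fixed scores over finitely many fixed regions. For classes closed under clipping, the same characterization holds for all learners. A convex class is sortable exactly when it is approximately isotonic on finitely many cells. A convex class closed under flipping the labels is learnable, with no restriction on the learner, exactly when it is Lipschitz with respect to a totally bounded pseudometric. The main tool is a structure theorem for real matrices, which also yields a Dilworth theorem for asymmetric distances.

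## 1 INTRODUCTION

A user who acts on a prediction needs to know whether that prediction can be relied on. A bound on the average error does not provide this, since the errors may be concentrated on the very instances that matter to the user. Ananthakrishnan et al. [2021] formalize the stronger requirement. Their learner outputs an interval for the conditional labeling function (CLF) at every instance. All of the intervals should be valid, and most of them should be short.

Those authors meet this requirement when the CLF is Lipschitz. They conclude by asking which more general types of prior knowledge allow the guarantees of their framework, and by asking for lower bounds. One further type is classical: the CLF may be monotone along a known order. Both assumptions give the learner a fixed way of comparing a test point with the training points. It is natural to hope for assumptions that work by some quite different mechanism.

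In this work we show that, under mild conditions, there are none. We consider separable classes of CLFs and arbitrary marginals. We require either that the learner responds monotonically to the labels, or that the class is closed under clipping its functions to a subinterval of $[0,1]$. Then any successful learner, even a very weak one, forces the class to be built from one-dimensional thresholds. The regions and scores that carry these thresholds are finite in number, and they depend only on the class and the accuracy. The domain is not assumed to have any metric or order. Both arise from the existence of the learner.

Finally, we specialize to convex classes. There the structure reduces to isotonic regression on finitely many cells. If the class also treats the two labels symmetrically, it reduces to Lipschitzness, so the sufficient condition of Ananthakrishnan et al. [2021], for a suitable pseudometric, becomes necessary.

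### 1.1 RELATED WORK

Without assumptions, informative point-wise guarantees are impossible for non-atomic marginals [Vovk, 2013, Lei and Wasserman, 2014, Foygel Barber et al., 2020, Barber, 2020]. Positive results treat specific assumptions. For monotone CLFs, finite-sample bands were given by Yang and Barber [2019] and Dimitriadis et al. [2023]. Our algorithm extends their construction to several competing orders.

For deterministic labels, point-wise valid learning is the reliable learning of Rivest and Sloan [1988], also called perfect selective classification [El-Yaniv and Wiener, 2010]. It is governed by the star number [Hanneke and Yang, 2015, Hanneke, 2016, Jiang, 2026]. Foster et al. [2020] introduced a scale-sensitive star number for contextual bandits. The peaks and dips used below are variants of stars, and the argument that a learner excludes them is of a standard kind. Such parameters name a pattern that a class must avoid. Our contribution is to determine what the classes avoiding it look like.

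The closest earlier result is due to Atminas [2017, Theorem 2.1]. A binary matrix with no large identity submatrix, and no large complement of one, splits into boundedly many blocks with nested rows. Together with the star number results, this essentially gives our characterization for $\{0,1\}$-valued classes, and we claim no novelty for that case. Hanneke and Shaeiri [2026] bound the size of binary classes that also avoid long thresholds.

The real-valued case does not follow by rounding. Thresholding the Lipschitz functions on $[0,1]$ at $1/2$ produces every closed set. Leaving the values near the threshold undefined produces a partial concept class, and a partial class of VC dimension one may have no completion of finite VC dimension [Alon et al., 2021]. Our proof therefore works with the real values throughout. From Atminas we take the induction on the size of the forbidden patterns and the merging of ordered blocks. The use of a longest chain of complex blocks is adapted from the work of Berger et al. [2013] on coloring tournaments. One lemma combines minimax with sampling, as in Alon et al. [2006].

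### 1.2 SUMMARY OF CONTRIBUTIONS

All learning results concern separable classes of CLFs and arbitrary marginals.

- **A structural characterization.** A class is point-wise learnable by monotone learners if and only if it is sortable. For classes closed under clipping, this holds for all learners (Theorem 3).
- **One algorithm.** Given the regions and scores, a single polynomial-time rule learns every sortable class. At a fixed accuracy, it needs $\tilde O(1/\epsilon)$ examples to be informative outside a set of mass $\epsilon$ (Theorem 1).
- **Convex classes.** A convex class is sortable exactly when it is approximately isotonic on finitely many cells (Theorem 5). A convex symmetric class is learnable exactly when it is Lipschitz for a totally bounded pseudometric (Theorem 6).
- **A structure theorem for real matrices.** A matrix with no peak or dip larger than $s$ splits into $2^{O(s\log s)}$ approximately ordered rectangles. The loss in scale is an absolute constant (Theorem 4).
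- **Limits.** The number of regions can be exponential in the sample size. If neither the class nor the learner is restricted, the characterization fails (Section 6).

## 2 SETUP

Let $\mathcal X$ be a measurable space. Data is generated by a distribution $P$ over $\mathcal X\times\{0,1\}$, with marginal $P_{\mathcal X}$ and CLF $f(x)=\mathbb P[Y=1\mid X=x]$. The prior knowledge is a non-empty class $\mathcal F$ of measurable functions $\mathcal X\to[0,1]$ that contains $f$. Such functions are also known as probabilistic concepts [Kearns and Schapire, 1994].

We call $\mathcal F$ *separable* if it has a countable subclass $\{f_1,f_2,\dots\}$ such that each member of $\mathcal F$ is the point-wise limit of a sequence from this subclass. This is a standard measurability condition. It holds for every class on a countable domain and for every class of continuous functions on $\mathbb R^d$.

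A learner, possibly randomized, maps an i.i.d. sample $S=((x_l,y_l))_{l=1}^m$ to intervals $\mathrm r(x)=[L(x),U(x)]$. We write $\mu(\mathrm r(x))$ for their length.

**Definition 1** (Point-wise learnability). $\mathcal F$ is *point-wise learnable* if for all $\gamma,\epsilon,\delta\in(0,1)$ there are a learner and a sample size with the following property. For every marginal and every $f\in\mathcal F$, with probability at least $1-\delta$,
$$f(x)\in \mathrm r(x)\ \text{ for all }x\in\mathcal X\qquad\text{and}\qquad \mathbb P_{X\sim P_{\mathcal X}}[\mu(\mathrm r(X))\le\gamma]\ge1-\epsilon .$$

Our necessity results need much less than this.

**Definition 2** (Weak learner). A *weak $(m,\gamma)$-learner* for $\mathcal F$ uses $m\ge2$ examples. Whenever $f\in\mathcal F$ and the marginal is uniform on a finite set $Z$, it satisfies
$$\mathbb P_S[f(x)\in \mathrm r(x)]\ge0.9\ \text{ for each }x\in Z\qquad\text{and}\qquad \mathbb P_{S,X}[\mu(\mathrm r(X))<\gamma]\ge 1/2 .$$

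**Definition 3** (Monotone learner). A learner is *monotone* if changing a training label from $0$ to $1$, with the instances and the random seed fixed, never decreases $L(x)$ or $U(x)$.

The Lipschitz learner of Ananthakrishnan et al. [2021] is monotone. So is any rule that puts a label-independent margin around a local average of the labels.

**Definition 4** (Clipping). The class $\mathrm{clip}(\mathcal F)$ consists of the functions $\min(\max(f,a),b)$ with $f\in\mathcal F$ and $0\le a\le b\le1$. We call $\mathcal F$ *closed under clipping* if $\mathrm{clip}(\mathcal F)=\mathcal F$.

Many common assumptions are closed under clipping. Examples are Lipschitzness in any metric, monotonicity in any partial order, bounded variation, unimodality, and single-index models with an unknown monotone link.

## 3 SORTABILITY

A *scored region* is a pair $(B,\phi)$ of a measurable set $B\subseteq\mathcal X$ and a measurable function $\phi:B\to\mathbb R$.

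**Definition 5** (Sortability). A scored region $(B,\phi)$ *$\gamma$-sorts $f$ at level $t$* if, for all $x,y\in B$,
$$f(x)<t\ \text{ and }\ f(y)>t+\gamma\quad\Longrightarrow\quad\phi(x)<\phi(y).$$
A class $\mathcal F$ is *$(k,\gamma)$-sortable* if there are $k$ scored regions such that, for every $f\in\mathcal F$ and $t\in\mathbb R$, those that $\gamma$-sort $f$ at level $t$ cover $\mathcal X$. It is *sortable* if for every $\gamma>0$ it is $(k,\gamma)$-sortable for some finite $k$.

On a region that sorts $f$, a threshold on the score separates the small values of $f$ from the large ones. A Lipschitz class on $[0,1]^d$ is sorted by small grid cells with constant scores. The non-decreasing functions on $\mathbb R$ are sorted by one region with $\phi(x)=x$.

In general, the regions that work depend on both $f$ and $t$, and the learner does not know which they are. Algorithm 1 therefore accepts an upper bound at $x$ only if every region containing $x$ supports it. We say that a set of sample points lies *above $x$ in region $i$* if all of them belong to $B_i$ and have score $\phi_i$ at least $\phi_i(x)$. *Below* is defined likewise.

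**Algorithm 1** Sorted CLF-coverage learner

**Input:** test point $x$, sample $S$, scored regions $(B_i,\phi_i)_{i\le k}$, parameters $\gamma,\delta$.

1. Set $n_0=\lceil \ln(4k^2m^2/\delta)/(2\gamma^2)\rceil$.
2. Call $T$ a *test set* if $|T|\ge n_0$ and, for some $i,j\le k$ and $u,v\in\mathbb R$,
$$T=\{l: x_l\in B_i\cap B_j,\ \phi_i(x_l)\ge u,\ \phi_j(x_l)\le v\}.$$
Let $\bar y_T$ be its average label.
3. With $T$ ranging over test sets, $\min\emptyset=\infty$ and $\max\emptyset=-\infty$, compute
$$\hat u(x)=2\gamma+\max_{i:\,x\in B_i}\ \min\{\bar y_T: T\text{ lies above }x\text{ in region }i\},$$
$$\hat \ell(x)=-2\gamma+\min_{i:\,x\in B_i}\ \max\{\bar y_T: T\text{ lies below }x\text{ in region }i\}.$$
4. Clip both numbers to $[0,1]$ and **return** the interval between them.

The algorithm is monotone. Given the region memberships and scores, it runs in time polynomial in $k$ and $m$.

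**Theorem 1.** *Let $\gamma,\epsilon,\delta\in(0,1)$ and let $\mathcal F$ be $(k,\gamma)$-sortable. There is an absolute constant $C$ such that the following holds for*
$$m\ge \frac{Ck^2}{\gamma^3\epsilon}\ln\frac{2k}{\gamma\epsilon\delta}.$$
*For every marginal and every $f\in\mathcal F$, with probability at least $1-\delta$, the intervals of Algorithm 1 are valid at all points and have length at most $10\gamma$ outside a set of mass $\epsilon$.*

Proofs that do not follow their statements are given in the appendix.

## 4 NECESSITY OF SORTABILITY

We now show that regions and scores can be extracted from the existence of a weak learner.

**Theorem 2.** *Let $\mathcal F$ be separable and $\gamma\in(0,1)$.*

*(a) Suppose that $\mathrm{clip}(\mathcal F)$ has a weak $(m,\gamma)$-learner, or that $\mathcal F$ is $\{0,1\}$-valued and has one. Then $\mathcal F$ is $(k,7\gamma)$-sortable with $k\le 2^{O(m\log m)}/\gamma$.*

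*(b) Suppose that $\mathcal F$ has a monotone weak $(m,\gamma)$-learner. Then $\mathcal F$ is $(k,7\gamma)$-sortable for some $k$ that depends only on $m$ and $\gamma$.*

This gives our main result.

**Theorem 3.** *For a separable class $\mathcal F$, the following are equivalent.*

1. *$\mathcal F$ is sortable.*
2. *$\mathcal F$ is point-wise learnable by monotone learners.*
3. *$\mathrm{clip}(\mathcal F)$ is point-wise learnable.*
4. *For every $\gamma\in(0,1)$ there is an $m$ such that $\mathcal F$ has a monotone weak $(m,\gamma)$-learner or $\mathrm{clip}(\mathcal F)$ has a weak $(m,\gamma)$-learner.*

*In particular, a separable class closed under clipping is point-wise learnable if and only if it is sortable.*

*Proof.* If $g$ is a clipping of $f$ and $g(x)<g(y)$, then $f(x)\le g(x)$ and $f(y)\ge g(y)$. So a region that sorts $f$ also sorts $g$, and Theorem 1 shows that (1) implies (2) and (3). Each of these implies (4), by using Definition 1 with length $\gamma/2$ and $\epsilon=\delta=0.1$. Theorem 2 shows that (4) implies (1). ∎

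### 4.1 A STRUCTURE THEOREM FOR REAL MATRICES

To prove Theorem 2, we view a class as the matrix $M(f,x)=f(x)$.

**Definition 6** (Peaks and dips). Pairs $(f_i,x_i)_{i\le n}$ of rows and columns form a *$\gamma$-peak at level $t$*, of size $n$, if
$$M(f_i,x_i)\ge t+\gamma\ \text{ for all }i\qquad\text{and}\qquad M(f_i,x_j)\le t\ \text{ for all }j\ne i.$$
They form a *$\gamma$-dip at level $t$* if instead $M(f_i,x_i)\le t-\gamma$ and $M(f_i,x_j)\ge t$.

**Definition 7** (Sorted rectangle). An entry is *high* if it is at least $3$ and *low* if it is at most $-3$. A rectangle consists of a set $A$ of rows and a set $B$ of columns, either of which may be empty. It is *sorted* if its rows and columns can be arranged in one linear order such that $f$ precedes $x$ whenever $M(f,x)$ is high, and $x$ precedes $f$ whenever $M(f,x)$ is low.

**Theorem 4.** *Let $s\ge2$ and let $M$ be a finite real matrix. Suppose that its $1$-peaks at levels $0,1,2$ and its $1$-dips at levels $0,-1,-2$ have size at most $s$. Then the entries of $M$ can be partitioned into $2^{O(s\log s)}$ sorted rectangles.*

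It is essential that the gap between high and low does not depend on $s$. In our application $s$ grows without bound as $\gamma\to0$. An induction that lost one unit of scale in each of its steps would therefore prove nothing. Lemma 3 in the appendix recovers the scale that is lost within a step.

One consequence is a version of the theorem of Dilworth [1950] in which transitivity is replaced by the triangle inequality.

**Corollary 1.** *Let $d\ge0$ be a possibly asymmetric distance on a finite set, satisfying $d(x,x)=0$ and the triangle inequality. Let $s\ge2$, and suppose that no $s+1$ points are pairwise at distance at least $1$ in both directions. Then the set can be partitioned into $2^{O(s\log s)}$ sequences, in each of which $d(z,x)<6$ whenever $z$ comes before $x$.*

*Proof.* Let $M(z,x)=d(z,x)-3$. By the triangle inequality, the columns of a $1$-peak or $1$-dip are pairwise at distance at least $1$ in both directions. So Theorem 4 applies, and the sets $A\cap B$ of its rectangles partition the points. For $z,x\in A\cap B$, column $z$ precedes row $z$. If $d(z,x)\ge6$, then row $z$ precedes column $x$. Listing $A\cap B$ in reverse column order gives the claim. ∎

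## 5 CONVEX CLASSES

Sortability allows different functions and different levels to use different scores. For convex classes this freedom is not needed.

**Theorem 5.** *A separable convex class $\mathcal F$ is sortable if and only if the following holds for every $\gamma>0$. There are a partition of $\mathcal X$ into finitely many measurable cells and a single measurable score $\phi:\mathcal X\to\mathbb R$ such that*
$$f(x)\le f(y)+\gamma$$
*for all $f\in\mathcal F$ and all $x,y$ in the same cell with $\phi(x)\le\phi(y)$.*

On each cell, $f(y)$ is then within $\gamma$ of $\sup\{f(x):\phi(x)\le\phi(y)\}$, where $x$ ranges over the cell. This is a non-decreasing function of the score.

Call $\mathcal F$ *symmetric* if $f\in\mathcal F$ implies $1-f\in\mathcal F$. A bound on any seminorm of $f-1/2$, such as a Sobolev norm or a kernel norm, defines a convex symmetric class. For these classes we need neither clipping nor monotone learners.

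**Theorem 6.** *A separable, convex and symmetric class is point-wise learnable if and only if all of its functions are $1$-Lipschitz with respect to a common totally bounded pseudometric on $\mathcal X$.*

## 6 LIMITS OF THE CHARACTERIZATION

The bound in Theorem 2(a) has the right dependence on $m$, up to the logarithm in the exponent.

**Observation 1.** *For infinitely many $m$ there is a finite $\{0,1\}$-valued class with the following properties for every $\gamma\in(0,1)$. It has a weak $(m,\gamma)$-learner, and it is $(k,\gamma)$-sortable only if $k\ge2^{\Omega(m)}$.*

Some condition on the class or on the learner is also needed.

**Observation 2.** *For $u\in\mathbb Z$, let $f_u:\mathbb Z\to[0,1]$ equal $0$ to the left of $u$, $1$ at $u$, and $1/2$ to the right of $u$. The class $\{f_u\}$ is point-wise learnable but not sortable.*

Here the exceptional value at $u$ is revealed by the step from $0$ to $1/2$. Clipping to $[1/2,1]$ removes the step and keeps the exceptional value.

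## 7 CONCLUSION

We asked which prior knowledge about the CLF supports point-wise trusted predictions under arbitrary marginals. For separable classes, with monotone learners or under closure under clipping, the answer is sortability. Convexity narrows it to piecewise monotonicity, and convexity with symmetry narrows it to Lipschitzness.

In this setting, an essentially new mechanism for point-wise trust must therefore restrict the marginal, as mixture models do, or use information that clipping destroys, as in Observation 2. We do not classify assumptions of these two kinds. Our proof also does not give an efficient way to compute the regions and scores from a description of the class. Both questions are left for future work.

## References

N. Alon, G. Brightwell, H. A. Kierstead, A. V. Kostochka, and P. Winkler. Dominating sets in $k$-majority tournaments. *J. Combin. Theory Ser. B*, 96, 2006.

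N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

N. Ananthakrishnan, S. Ben-David, T. Lechner, and R. Urner. Identifying regions of trusted predictions. In *UAI*, 2021.

A. Atminas. Classes of graphs without star forests and related graphs. arXiv:1711.01483, 2017.

R. F. Barber. Is distribution-free inference possible for binary regression? *Electron. J. Stat.*, 14, 2020.

E. Berger, K. Choromanski, M. Chudnovsky, J. Fox, M. Loebl, A. Scott, P. Seymour, and S. Thomassé. Tournaments and colouring. *J. Combin. Theory Ser. B*, 103, 2013.

R. P. Dilworth. A decomposition theorem for partially ordered sets. *Ann. of Math.*, 51, 1950.

T. Dimitriadis, L. Dümbgen, A. Henzi, M. Puke, and J. Ziegel. Honest calibration assessment for binary outcome predictions. *Biometrika*, 110, 2023.

R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *J. Mach. Learn. Res.*, 11, 2010.

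D. J. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. arXiv:2010.03104, 2020.

R. Foygel Barber, E. J. Candès, A. Ramdas, and R. J. Tibshirani. The limits of distribution-free conditional predictive inference. *Information and Inference*, 10(2), 2020.

S. Hanneke. Refined error bounds for several learning algorithms. *J. Mach. Learn. Res.*, 17, 2016.

S. Hanneke and A. Shaeiri. Shattering, stars, and thresholds. arXiv:2612.37345, 2026.

S. Hanneke and L. Yang. Minimax analysis of active learning. *J. Mach. Learn. Res.*, 16, 2015.

Y. Jiang. Answer or abstain: The sample cost of a confidence threshold. arXiv:2611.40653, 2026.

M. J. Kearns and R. E. Schapire. Efficient distribution-free learning of probabilistic concepts. *J. Comput. Syst. Sci.*, 48, 1994.

J. Lei and L. Wasserman. Distribution-free prediction bands for non-parametric regression. *J. R. Stat. Soc. Ser. B*, 76, 2014.

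R. L. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. In *AAAI*, 1988.

V. Vovk. Conditional validity of inductive conformal predictors. *Mach. Learn.*, 92, 2013.

F. Yang and R. F. Barber. Contraction and uniform convergence of isotonic regression. *Electron. J. Stat.*, 13, 2019.

## A PROOF OF THEOREM 1

Given the instances, there are at most $k^2m^2$ test sets. By Hoeffding's inequality, with probability at least $1-\delta/2$, every $\bar y_T$ is within $\gamma$ of the average of $f$ over $T$. Assume this event. We analyze $\hat u$. The analysis of $\hat\ell$ follows by replacing $f,y,\phi_i$ with $1-f,1-y,-\phi_i$.

**Validity.** Write $\hat u(x)=w+2\gamma$ and suppose that $f(x)>\hat u(x)$. Choose $t$ with $w+\gamma<t<f(x)-\gamma$, and a region $i$ containing $x$ that sorts $f$ at level $t$. Some test set above $x$ in region $i$ has $\bar y_T\le w$. It contains a point $z$ with $f(z)\le w+\gamma<t$. Sorting gives $\phi_i(z)<\phi_i(x)$, a contradiction.

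**Non-triviality.** Let $t$ range over the multiples of $\gamma$ in $(0,1+\gamma]$, and put $E_{t,i,j}=B_i\cap B_j\cap\{f<t\}$. There are at most $J=2k^2/\gamma$ such triples. Call $x\in E_{t,i,j}$ *bad* for the triple if fewer than $n_0$ sample points in $E_{t,i,j}$ have $\phi_i\ge\phi_i(x)$.

Let $\epsilon'=\epsilon/(2J)$. If $E=E_{t,i,j}$ has mass more than $\epsilon'$, there is a quantile $q$ with
$$P_{\mathcal X}(E\cap\{\phi_i>q\})\le\epsilon'\le P_{\mathcal X}(E\cap\{\phi_i\ge q\}).$$
For $C$ large enough, $m\epsilon'\ge\max\{2n_0,\,8\ln(4J/\delta)\}$. By a Chernoff bound, $E\cap\{\phi_i\ge q\}$ then contains $n_0$ sample points, except with probability $\delta/(4J)$. In that case all bad points of the triple have $\phi_i>q$. Hence, with probability at least $1-\delta/4$, the bad points of all triples have total mass at most $\epsilon/2$.

Suppose that $x$ is not bad for any triple. Let $t$ be the least multiple of $\gamma$ exceeding $f(x)$, and let $j$ be a region containing $x$ that sorts $f$ at level $t$. Take any $i$ with $x\in B_i$. At least $n_0$ sample points in $E_{t,i,j}$ have $\phi_i\ge\phi_i(x)$. Let $v$ be the largest value of $\phi_j$ among them.

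The parameters $i,j,\phi_i(x),v$ define a test set $T$ above $x$ in region $i$. Any $z\in B_j$ with $f(z)>t+\gamma$ has $\phi_j(z)>v$, so $f\le t+\gamma$ on $T$. Thus $\bar y_T\le t+2\gamma\le f(x)+3\gamma$. Since $i$ was arbitrary, $\hat u(x)\le f(x)+5\gamma$. Combining this with the corresponding bound for $\hat\ell$ proves the theorem. ∎

## B PROOF OF THEOREM 4

All peaks and dips in this section have $\gamma=1$. An inequality such as $M(A,x)\le j$ refers to every entry indicated. Replacing $M$ by $-M$ preserves the hypotheses and exchanges high with low. We refer to this as symmetry.

### B.1 DEPTH AND THE INDUCTION

Define the *depth* $\chi(R)$ of a rectangle as follows. Sorted rectangles have depth $0$. A rectangle has depth at most $d+1$ if its rows and its columns can each be split into two parts, possibly empty, so that all four blocks have depth at most $d$. A rectangle of depth $d$ splits into at most $4^d$ sorted rectangles. Passing to a subrectangle does not increase depth, and therefore:

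**(D)** If the rows and the columns are each covered by at most $2^p$ sets, the depth is at most $p$ plus the largest depth of a resulting block.

A *core* is a non-empty rectangle in which every row and every column contains both a high and a low entry.

**Lemma 1.** *Let $A=\bigcup_iA_i$ and $B=\bigcup_iB_i$ be finite partitions, with empty parts allowed. Suppose that, for $i<j$, $A_i\times B_j$ has no low entry and $A_j\times B_i$ has no high entry. Then $\chi(A\times B)=\max_i\chi(A_i\times B_i)$. Moreover, every rectangle of positive depth contains a core of the same depth.*

*Proof.* Use induction on the maximum. If it is $0$, concatenate the orders of the blocks. Otherwise split each $A_i$ and $B_i$ as in the definition of depth, and take the union of the first parts and the union of the second parts. Each of the four resulting rectangles satisfies the hypothesis with a smaller maximum.

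A row with no low entry, or a column with no high entry, can be made a first block on its own. A row with no high entry, or a column with no low entry, can be made a last block. So deleting such a row or column preserves depth, and repeated deletion leaves a core. ∎

The *weight* of a rectangle is the sum of six numbers: the largest sizes of its peaks at levels $0,1,2$ and of its dips at levels $0,-1,-2$. It is at most $6s$. Put
$$n_s=s^2(s+1),\qquad \Lambda=1+\lceil\log_2(n_s+1)\rceil .$$
We prove by induction on $w$ that a matrix of weight $w$ satisfying the hypotheses has depth at most $w(6\Lambda+7)$. This implies the theorem.

If $w=0$, there are no high or low entries. Let $M$ have weight $w\ge1$, and put $c=(w-1)(6\Lambda+7)$. Call a rectangle *rich* if its depth exceeds $c$, and *heavy* if its depth exceeds $c+1$. By (D), if the rows and the columns of a heavy rectangle are each covered by two sets, one of the four blocks is rich.

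**Lemma 2.** *Let $A\times B$ be rich, let $j\in\{0,1,2\}$, and let $f,x$ be any row and column of $M$.*

- *If $M(f,B)\le j$ and $M(A,x)\le j$, then $M(f,x)<j+1$.*
- *If $M(f,B)\ge -j$ and $M(A,x)\ge -j$, then $M(f,x)>-j-1$.*

*Proof.* By the induction hypothesis, $A\times B$ has weight $w$. So it contains a peak at level $j$ that is as large as any in $M$. If the first statement failed, adding $(f,x)$ would enlarge this peak. The second statement is symmetric. ∎

For $R=A\times B$ and $R'=A'\times B'$, write $R\prec_jR'$ if
$$M(A,B')\ge-j\qquad\text{and}\qquad M(A',B)\le j .$$
This relation passes to subrectangles. The next lemma shows that composing it improves the parameter.

**Lemma 3.** *If $R_1$ and $R_3$ are cores, $R_2$ is heavy, and $R_1\prec_2R_2\prec_2R_3$, then $R_1\prec_1R_3$.*

*Proof.* Write $R_i=A_i\times B_i$ and take $f\in A_1$, $x\in B_3$. Choose $x'\in B_1$ and $f'\in A_3$ such that $M(f,x')$ and $M(f',x)$ are high. By assumption, $M(A_2,x')\le2$ and $M(f',B_2)\le2$.

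Split $A_2$ according to whether $M(\cdot,x)\le2$, and split $B_2$ according to whether $M(f,\cdot)\le2$. Let $A\times B$ be a rich block. If $M(f,B)\le2$, then Lemma 2 fails for $(f,x')$. If $M(A,x)\le2$, it fails for $(f',x)$. So $M(f,B)>2$ and $M(A,x)>2$, and Lemma 2 with $j=0$ gives $M(f,x)>-1$. The bound $M(A_3,B_1)\le1$ follows by symmetry. ∎

### B.2 SPLITTING A DEEP RECTANGLE

**Lemma 4.** *Every rectangle $A\times B$ has a set of at most $n_s$ columns such that each row with a high entry in $B$ has an entry greater than $1$ in one of these columns.*

*Proof.* Let $A'$ be the set of rows in question, which we may assume is non-empty. For $f\in A'$, choose $x_f\in B$ with $M(f,x_f)\ge3$. Put $p=1/(s(s+1))$.

Draw $f_0,\dots,f_s$ independently from any distribution on $A'$. The pairs $(f_i,x_{f_i})$ cannot form a peak at level $2$, so $M(f_i,x_{f_l})>2$ for some $i\ne l$. By exchangeability, $\mathbb P[M(f_0,x_{f_1})>2]\ge p$. Hence some column exceeds $2$ on a set of rows of probability at least $p$. The minimax theorem now gives a distribution $\nu$ on $B$ with
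$$\nu\{x:M(f,x)>2\}\ge p\qquad\text{for all }f\in A'.$$

Draw $x_0,\dots,x_{n_s}$ independently from $\nu$. Call an index $i$ *exposed* if some $f\in A'$ has $M(f,x_i)>2$ and $M(f,x_l)\le1$ for all $l\ne i$. The exposed indices give a peak at level $1$, so there are at most $s$ of them. Thus $0$ is exposed with probability at most $s/(n_s+1)<p$.

If the lemma were false, every choice of $x_1,\dots,x_{n_s}$ would leave some $f\in A'$ that is at most $1$ on all of them. Then $0$ would be exposed with probability at least $p$, a contradiction. ∎

**Lemma 5.** *Let $d\ge0$ and $\chi(A\times B)>d+\Lambda$. For $x\in B$ put*
$$A^+(x)=\{f\in A:M(f,x)>1\},\qquad A^-(x)=\{f\in A:M(f,x)<-1\}.$$
*Then for some $x\in B$, both $A^+(x)\times B$ and $A^-(x)\times B$ have depth greater than $d$.*

*Proof.* Otherwise $B=B^+\cup B^-$, where $B^\pm$ is the set of $x$ with $\chi(A^\pm(x)\times B)\le d$. Apply Lemma 4 to $A\times B^+$. It covers $A$ by at most $n_s$ sets $A^+(x)$ with $x\in B^+$, together with the rows that have no high entry in $B^+$. These last rows form a sorted rectangle with $B^+$. By (D), $\chi(A\times B^+)\le d+\Lambda-1$. The same holds for $B^-$ by symmetry. So $\chi(A\times B)\le d+\Lambda$, a contradiction. ∎

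**Lemma 6.** *If $d\ge c+1$ and $\chi(R)>d+2\Lambda+1$, then $R$ contains rectangles $R'\prec_1R''$, both of depth greater than $d$.*

*Proof.* Let $R=A\times B$. Apply Lemma 5 with $d+\Lambda+1$ to obtain a column $x$. Apply it again to $A^-(x)\times B$, with $d+1$, to obtain a column $y$. This gives $A_1,A_2,A_3\subseteq A$ with $\chi(A_i\times B)>d+1$ and
$$M(A_1,x)>1,\quad M(A_2,x)<-1,\quad M(A_2,y)>1,\quad M(A_3,y)<-1 .$$

We claim that each $z\in B$ satisfies $M(A_1,z)>-1$ or $M(A_3,z)<1$. Suppose instead that $M(f,z)\le-1$ and $M(g,z)\ge1$ for some $f\in A_1$ and $g\in A_3$. Let $A_2^+$ be the set of rows of $A_2$ that are non-negative at $z$, and let $A_2^-$ be the rest. None of the following four subrectangles of $A_2\times B$ is rich, since otherwise Lemma 2 with $j=0$ would fail at the entry shown.

| Rows | Columns | Entry |
|---|---|---|
| $A_2^+$ | $M(f,\cdot)\ge0$ | $(f,z)$ |
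| $A_2^+$ | $M(f,\cdot)<0$ | $(f,x)$ |
| $A_2^-$ | $M(g,\cdot)\le0$ | $(g,z)$ |
| $A_2^-$ | $M(g,\cdot)>0$ | $(g,y)$ |

Two uses of (D) give $\chi(A_2\times B)\le c+2\le d+1$. This contradiction proves the claim.

Let $B''=\{z\in B:M(A_1,z)>-1\}$ and $B'=B\setminus B''$. Put $R'=A_1\times B'$ and $R''=A_3\times B''$. By the claim, $R'\prec_1R''$. The rectangle $A_1\times B''$ has no low entry and $A_3\times B'$ has no high entry, so both are sorted. By (D), $R'$ and $R''$ have depth greater than $d$. ∎

### B.3 A LONGEST CHAIN

A *chain* is a sequence of heavy cores with $R_i\prec_1R_j$ for all $i<j$. Applying Lemma 6 recursively for three rounds, and then passing to cores, gives:

**(E)** A rectangle of depth greater than $c+6\Lambda+4$ contains a chain of length $8$.

The row sets of a chain are disjoint. Indeed, for $i<j$, every row of $R_j$ has a low entry in the columns of $R_j$, and no row of $R_i$ does. So $M$ has a longest chain $R_i=A_i\times B_i$, $i=1,\dots,n$, where possibly $n=0$.

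**Positions.** For a row $f$, let $p(f)$ be the least $i$ for which $A_i\times\{z\in B_i:M(f,z)\ge0\}$ is rich. For a column $x$, let $p(x)$ be the least $i$ for which $\{h\in A_i:M(h,x)\le0\}\times B_i$ is rich. If there is no such $i$, the position is $n+1$. For $1\le j\le n$ we have
$$M(f,B_j)\ge-2\ \text{ if }j\ge p(f)+1,\qquad M(f,B_j)\le2\ \text{ if }j\le p(f)-2,\tag{1}$$
$$M(A_j,x)\le2\ \text{ if }j\ge p(x)+1,\qquad M(A_j,x)\ge-2\ \text{ if }j\le p(x)-2.\tag{2}$$

To see (1), take $z\in B_j$. If $j>i=p(f)$, then $M(A_i,z)\ge-1$. Lemma 2, applied to the rich rectangle that defines $p(f)$, gives $M(f,z)>-2$. If $j<i=p(f)-1$, then $A_i\times\{z'\in B_i:M(f,z')<0\}$ is rich, because $R_i$ is heavy and its other part is not rich. Since $M(A_i,z)\le1$, Lemma 2 gives $M(f,z)<2$.

For (2), take $h\in A_j$ and argue in the same way. If $j>i=p(x)$, use $M(h,B_i)\le1$. If $j<i=p(x)-1$, use $M(h,B_i)\ge-1$ and the rich rectangle $\{h'\in A_i:M(h',x)>0\}\times B_i$.

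**Distant positions are correctly ordered.** Suppose that $p(x)\ge p(f)+3$. For $j=p(f)+1$, (1) and (2) give $M(f,B_j)\ge-2$ and $M(A_j,x)\ge-2$. By Lemma 2, $M(f,x)$ is not low. Likewise, if $p(f)\ge p(x)+3$, then taking $j=p(x)+1$ shows that $M(f,x)$ is not high.

**Nearby positions have small depth.** Let $W_q$ consist of the rows and columns with positions in $\{q,q+1,q+2\}$. By (1) and (2),
$$R_j\prec_2W_q\ \text{ for }j\le q-2,\qquad W_q\prec_2R_j\ \text{ for }j\ge q+3 .$$
Suppose that $W_q$ contains a chain of length $8$. Then $-1\le q\le n+1$. Remove from our chain the at most six rectangles with $q-2\le j\le q+3$, and insert the eight new ones in their place.

Let $R'$ be a new rectangle. If $R_j$ is retained and $j\le q-3$, then $R_j\prec_1R_{q-2}\prec_2R'$, so $R_j\prec_1R'$ by Lemma 3. If $j\ge q+4$, then $R'\prec_2R_{q+3}\prec_1R_j$, so $R'\prec_1R_j$. We have built a longer chain, which is impossible. By (E),
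$$\chi(W_q)\le c+6\Lambda+4\qquad\text{for every integer }q .$$

**Merging.** Split the rows and the columns by position modulo $5$. Fix a row residue $a$, and write the column residue as $a+e$ with $|e|\le2$. Let block $i$ consist of the rows at position $a+5i$ and the columns at position $a+e+5i$. Each block lies in some $W_q$. A row and a column from different blocks have positions at least $3$ apart, in the order of their blocks. By Lemma 1, each pair of residues therefore gives a rectangle of depth at most $c+6\Lambda+4$.

By (D), $\chi(M)\le c+6\Lambda+7=w(6\Lambda+7)$. This completes the induction. ∎

## C PROOF OF THEOREM 2

The theorem follows from the next two lemmas. The first also covers the case needed for Theorem 6.

**Lemma 7.** *Under the hypothesis of Theorem 2(a), all $\gamma$-peaks and $\gamma$-dips of $\mathcal F$ have size at most $20m$. Their sizes are bounded by a function of $m$ under the hypothesis of Theorem 2(b), and also when $\mathcal F$ is convex and symmetric and has a weak $(m,\gamma/2)$-learner.*

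*Proof.* Put $N=20m$ and $\tau=1/N$. We first claim that a class with a weak $(m,\gamma)$-learner cannot contain functions $g,g_1,\dots,g_N$ such that, for some distinct points $z_1,\dots,z_N$,
$$g_i(z_i)\ge g(z_i)+\gamma\qquad\text{and}\qquad |g_i(z_j)-g(z_j)|\le\tau\ \text{ for }j\ne i .$$
If the learner is monotone, we claim the same with the second condition weakened to $g_i(z_j)\le g(z_j)+\tau$.

Use the uniform marginal on these points. Under $g$, the interval at a random test point is valid and shorter than $\gamma$ with probability at least $0.4$. So for some $i$, we have $U(z_i)<g(z_i)+\gamma$ with probability at least $0.4$.

Couple the runs under $g$ and $g_i$ by using the same instances, the same seed, and the same uniform variables to generate the labels. Except with probability $m(1/N+\tau)=0.1$, all labels agree. Under the weaker condition, with the same probability, no label is larger under $g_i$. In either case $U(z_i)<g_i(z_i)$ with probability at least $0.3$ under $g_i$. This contradicts validity and proves the claim.

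Now consider a $\gamma$-peak $(f_i,x_i)$ at level $t$, indexed from $0$. In case (a), suppose it has size $N+1$. Then $g_i=\max(f_i,t)$, $g=g_0$ and $z_i=x_i$ violate the claim. For a $\{0,1\}$-valued class, take $g_i=f_i$.

For the remaining cases, color each pair $i<j$ by $(\lfloor f_j(x_i)/\tau\rfloor,\lfloor f_i(x_j)/\tau\rfloor)$. By Ramsey's theorem, a peak that is large enough in terms of $m$ contains one indexed by $0,\dots,2N+1$ with
$$f_i(x_j)\in[a,a+\tau)\ \text{ for }j<i,\qquad f_i(x_j)\in[b,b+\tau)\ \text{ for }j>i .$$
Reversing the indices if necessary, assume $a\le b$. For a monotone learner, $g=f_0$, $g_i=f_i$ and $z_i=x_i$ violate the claim. For a convex symmetric class, $g\equiv1/2$, $g_i=(f_{2i}+1-f_{2i+1})/2$ and $z_i=x_{2i}$ violate it with $\gamma/2$ in place of $\gamma$.

Dips are handled by flipping the labels and reflecting the intervals, which preserves each hypothesis. ∎

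**Lemma 8.** *Let $\mathcal F$ be separable, $\gamma\in(0,1)$ and $s\ge2$. If all its $\gamma$-peaks and $\gamma$-dips have size at most $s$, then it is $(k,7\gamma)$-sortable with $k\le2^{O(s\log s)}/\gamma$.*

*Proof.* Let $f_1,f_2,\dots$ enumerate the countable subclass, with repetitions allowed. Fix a multiple $t_0$ of $\gamma$ in $[0,1]$, and put $M(p,x)=(f_p(x)-t_0)/\gamma$.

On the first $n$ rows, the columns show finitely many patterns of high and low entries. Keep one column for each pattern, apply Theorem 4, and place every other column next to its representative. This covers $[n]\times\mathcal X$ by $K=2^{O(s\log s)}$ sorted rectangles $A^n_j\times B^n_j$, some possibly empty.

By a diagonal argument, there is a subsequence of $n$ along which the membership of each row in each $A_j^n$, and the relative order of each pair of its rows, are eventually constant. We obtain linearly ordered sets $(A_j,\preceq_j)$ with $A_j\subseteq\mathbb N$. Define
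$$B_j=\{x:\text{ there are no }p\preceq_jq\text{ in }A_j\text{ with }M(p,x)\text{ low and }M(q,x)\text{ high}\}.$$
For each pair $(p,x)$, there is a $j$ such that $(p,x)\in A_j^n\times B_j^n$ infinitely often along the subsequence. Then $(p,x)\in A_j\times B_j$. So these rectangles cover $\mathbb N\times\mathcal X$.

Let $D_j(x)$ be the set of $p\in A_j$ such that $M(q,x)$ is high for some $q\succeq_jp$. Put $\phi_j(x)=\sum_{p\in D_j(x)}2^{-p}$. Both $B_j$ and $\phi_j$ are measurable. The sets $D_j(x)$ are initial segments of $A_j$, so they are nested. For $p\in A_j$ and $x,y\in B_j$,
$$M(p,x)\text{ low and }M(p,y)\text{ high}\ \Longrightarrow\ p\in D_j(y)\setminus D_j(x)\ \Longrightarrow\ \phi_j(x)<\phi_j(y).\tag{3}$$

Collect these scored regions over the at most $2/\gamma$ values of $t_0$. Let $f=\lim_if_{p_i}$ be in $\mathcal F$, and let $z\in\mathcal X$ and $t\in\mathbb R$. If $t\notin(0,1-7\gamma)$, every region $7\gamma$-sorts $f$ at level $t$. Otherwise choose $t_0\in[t+3\gamma,t+4\gamma]$. For this $t_0$, some $j$ has $z\in B_j$ and $p_i\in A_j$ for infinitely many $i$.

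If $x,y\in B_j$ satisfy $f(x)<t$ and $f(y)>t+7\gamma$, then $M(p_i,x)$ is low and $M(p_i,y)$ is high for all large $i$. By (3), $\phi_j(x)<\phi_j(y)$. So $z$ lies in a region that $7\gamma$-sorts $f$ at level $t$. ∎

## D PROOFS FOR SECTION 5

**Lemma 9.** *Let $\mathcal F$ be $(k,\gamma)$-sortable. Every sequence of points that is long enough in terms of $k$ and $N$ has a subsequence $x_0,\dots,x_N$ with the following property. No $h\in\mathcal F$ rises by more than $\gamma$ over one interval of indices and falls by more than $\gamma$ over another, if the two intervals share at most an endpoint.*

*Proof.* By the pigeonhole principle and repeated use of the Erdős–Szekeres theorem, choose points that lie in exactly the same regions, and along which the score of each of these regions is weakly monotone.

Suppose that $h$ rises over $[p,p']$ and falls over $[r',r]$, where $p'\le r'$. Let $q\in\{p',r'\}$ have the larger value of $h$. There is a $t$ with $\max\{h(x_p),h(x_r)\}<t<h(x_q)-\gamma$. Some region containing the points sorts $h$ at level $t$. Its score at $x_q$ exceeds its scores at both $x_p$ and $x_r$, contradicting monotonicity. A fall followed by a rise is symmetric. ∎

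**Proof of Theorem 5.** Cells and a score as in the statement $\gamma$-sort every function at every level. For the converse, let $\mathcal F$ be convex and sortable, and fix $\eta\in(0,1)$. Call a set an *antichain* if, for each ordered pair $x\ne y$ in it, some $f\in\mathcal F$ has $f(x)-f(y)\ge\eta$.

*Antichains have bounded size.* Otherwise apply Lemma 9 inside a large antichain, with $\gamma=\eta/5$ and $N>8/\eta$. Write $\Delta_lh=h(x_l)-h(x_{l-1})$.

Suppose that $h\in\mathcal F$ has $n$ increments of at least $\eta/2$. Between consecutive ones it falls by at most $\eta/5$. So it rises by at least $3n\eta/10$ from the start of the first to the end of the last, and $n<4/\eta$. Similarly, fewer than $4/\eta$ of its increments are at most $-\eta/2$.

For each $i\in[N]$, choose $g_i^+,g_i^-\in\mathcal F$ with $\Delta_ig_i^+\ge\eta$ and $\Delta_ig_i^-\le-\eta$. Since $8N/\eta<N^2$, some pair $(i,l)$ satisfies both $\Delta_lg_i^+<\eta/2$ and $\Delta_ig_l^->-\eta/2$. Necessarily $i\ne l$. The function $h=(g_i^++g_l^-)/2$ belongs to $\mathcal F$ and has $\Delta_ih>\eta/4$ and $\Delta_lh<-\eta/4$. This contradicts Lemma 9.

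*Constructing the cells.* With $f_1,f_2,\dots$ the countable subclass, define for $z\in\mathcal X$ and $n\ge1$
$$g_{z,n}(x)=\max\Big\{0,\ \max_{p\le n}\Big(f_p(x)-\frac{\lceil nf_p(z)\rceil}{n}\Big)\Big\}.$$
These functions form a countable class $\mathcal G$ with values in $[0,1]$. If $g\in\mathcal G$ and $g(x)-g(y)\ge\eta$, then the index $p$ attaining $g(x)$ has $f_p(x)-f_p(y)\ge\eta$. So the points of any $\eta$-peak or $\eta$-dip of $\mathcal G$ form an antichain. By Lemma 8, $\mathcal G$ is $(k,7\eta)$-sortable by some regions $(B_j,\phi_j)$.

Let $C_j$ be the set of $z\in B_j$ such that region $j$ sorts $g_{z,n}$ at level $\eta$ for infinitely many $n$. These sets cover $\mathcal X$. They are measurable, since $g_{z,n}$ depends on $z$ through a measurable map with finitely many values.

Suppose that $x,z\in C_j$ and $f(x)>f(z)+8\eta$ for some $f\in\mathcal F$. The same inequality holds for some $f_p$. Hence $g_{z,n}(x)>8\eta$ for all large $n$, while $g_{z,n}(z)=0$. It follows that $\phi_j(z)<\phi_j(x)$. Make the sets $C_j$ disjoint and put $\phi=\phi_j$ on $C_j$. This gives the statement at accuracy $8\eta$. ∎

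**Proof of Theorem 6.** Let $d_{\mathcal F}(x,y)=\sup_{f\in\mathcal F}|f(x)-f(y)|$. This is the smallest pseudometric for which all of $\mathcal F$ is $1$-Lipschitz. Its balls are measurable by separability.

If $d_{\mathcal F}$ is totally bounded, finitely many balls of radius $\gamma/2$ cover $\mathcal X$. With constant scores they $\gamma$-sort every function at every level, and Theorem 1 applies.

Conversely, a learnable convex symmetric class is sortable by Lemmas 7 and 8. Take the cells of Theorem 5, and apply its inequality to both $f$ and $1-f$. Each cell then has $d_{\mathcal F}$-diameter at most $\gamma$. ∎

## E PROOFS FOR SECTION 6

**Proof of Observation 1.** Let $n$ be a large power of two and $q=3\log_2n$. Consider a uniformly random $n\times n$ binary matrix, and regard $1$ as high and $0$ as low. Once the rows and the columns are each ordered, a sorted $q\times q$ pattern is determined by one of at most $4^q$ interleavings. Since
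$$n^{2q}(4^q+2)2^{-q^2}<1,$$
some matrix has no $q\times q$ submatrix that is sorted, an identity matrix or the complement of one, in any ordering. Let $\mathcal F$ consist of its rows.

The learner outputs a single value when all rows consistent with the sample agree, and outputs $[0,1]$ otherwise. It is always valid. Among any $m+1$ labeled points, consider those whose label is not determined by the others. Those labeled $0$ give an identity submatrix, and those labeled $1$ give the complement of one. So there are fewer than $2q$ such points. By exchangeability, $m=4q$ examples give a weak learner.

Suppose that $\mathcal F$ is $(k,\gamma)$-sortable. Each region, together with the rows that it sorts at level $(1-\gamma)/2$, is a sorted rectangle. These rectangles cover the matrix, so one of them has both sides of length at least $n/k$. Thus $k>n/q=2^{\Omega(m)}$. ∎

**Proof of Observation 2.** For any $x<u<y$, the function $f_u$ rises by $1$ and then falls by $1/2$. Lemma 9, applied to an increasing sequence, rules out sortability.

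To learn the class, put $n_0=\lceil\sqrt m\rceil$ and sort the sample, breaking ties by index. At $x$, use the first rule that applies.

1. If $x$ occurs at least $n_0$ times, output the value in $\{0,1/2,1\}$ nearest to its average label.
2. If a sample point strictly to the left of $x$ has label $1$, output $1/2$.
3. If there are $n_0$ sample points strictly to the right of $x$, and the first $n_0$ of them all have label $0$, output $0$.
4. Otherwise output $[0,1]$.

Three events hold with probability tending to one, uniformly over $u$ and the marginal. By Hoeffding's inequality, rule 1 is always correct. No $n_0$ consecutive sample points in $[u,\infty)$ are all labeled $0$, since this fails with probability at most $m2^{-n_0}$. By uniform convergence for intervals, every interval of mass at least $\epsilon/5$ contains $n_0$ sample points.

On these events all outputs are valid. Rule 2 implies $x>u$, and rule 3 implies $x<u$. If $x$ reaches rule 4, then both $\{x\}$ and the open interval between $x$ and $u$ have mass less than $\epsilon/5$. Such points have mass at most $2\epsilon/5$ on each side of $u$, and at most $\epsilon/5$ at $u$. Their total mass is at most $\epsilon$. ∎
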